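\documentclass[10pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Tc}{T_{\rm check}}
\newcommand{\Tm}{T_{\rm meas}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Information-Theoretic Limits of Zero-Order Stochastic Gradient Checking}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many noisy function values are needed to check a claimed gradient, and how many are needed to measure its error. The function is defined on a $d$-dimensional cube of half-width $r$, its third derivatives along the axes are bounded by $K$, and the oracle has variance at most $\sigma^2$. Detecting an $\ell_1$-error of size $\epsilon$ takes $\Theta(d+K\sigma^2d^3/\epsilon^3+\sigma^2d^2/(r\epsilon)^2)$ queries. Both noise terms are a factor of $d$ below the cost of recomputing the gradient by finite differences. We also give the sharp rate for every norm that is invariant under changes of sign. Measuring the $\ell_1$-error to within $\epsilon$ has the same cost as detecting it, except that the last term gains a factor of $\log d$, which is necessary. The lower bounds hold for all adaptive methods, and all constants are universal.
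\end{abstract}

\section{Introduction}

A gradient that comes from a hand derivation, an adjoint solver or a learned surrogate is usually tested against function values before it is trusted. The routine test recomputes the gradient by finite differences and compares the two vectors. The same task appears in optimization, where the claimed gradient is zero and one wants to know whether a point is stationary. When the function values come from a simulation or an experiment, they are noisy and the test is expensive.

Alabdulkareem and Honorio \cite{AH} studied the cost of \emph{estimating} a gradient from such values. They consider an oracle with variance at most $\sigma^2$ and functions whose third derivatives along the axes are bounded by $K$. By their analysis, the finite difference method reaches $\ell_1$-error $\epsilon$ at the center of a cube of half-width $r$ with a number of queries of order
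\begin{equation}\label{fdm}
d+\frac{K\sigma^2d^4}{\epsilon^3}+\frac{\sigma^2d^3}{r^2\epsilon^2}.
\end{equation}
We ask what it costs when a gradient is already given, and we only want to know whether it is right (\emph{checking}) or how wrong it is (\emph{measuring}).

We know of no earlier minimax analysis of either task with a stochastic oracle. Other works on noisy function values concern estimation \cite{BCCS,LLZ}. The closest question is that of Tao et al.\ \cite{Tao}, who test the direction of a gradient using exact comparisons. If $K=0$, the noise is Gaussian and the queries are split equally among the axes, then our tasks become classical problems about a Gaussian mean vector. There, checking saves a factor of $\sqrt d$ over estimation \cite{IS}, and measuring saves only a factor of $\log d$ \cite{LNS,CL}. Adaptive sampling of coordinates has been studied for sparse detection \cite{Castro} and for functionals such as the median \cite{Wang}. Our setting differs in two ways: a query can move all coordinates at once, and its bias depends on the step.

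We make three contributions. First, we find the sample complexity of checking for every norm that is invariant under changes of sign. For the $\ell_1$ norm, both noise terms of \eqref{fdm} drop by a factor of $d$. Second, we find the sample complexity of measuring the $\ell_1$-error. It equals that of checking when the term with $K$ dominates, and its noise term is $\log d$ times larger when $K=0$. Third, as a tool, we show that when $K=0$ any adaptive method for any question about the gradient can be simulated by finite differences with a constant overhead.

We use several known ideas. Inspecting coordinates at random precisions comes from Levin's work investment strategy (see \cite{Gol}) and from precision sampling \cite{AKO}. Our measuring method is a multilevel Monte Carlo estimator \cite{Giles} with adaptive inner sample sizes, as in \cite{GH}. The standard multilevel analysis would give $\log^2d$ where we obtain $\log d$. The simulation combines the Gaussian proof of the little Grothendieck inequality (see \cite{Pisier}) with the square-root potential of AdaGrad \cite{DHS}.

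\section{Zero-Order Oracle and Model Definition}

Let $\mathbb{S}=[-r,r]^d$ and $K\ge0$. As in Theorems 2 and 3 of \cite{AH}, let $\mathcal{F}_K$ be the class of $C^3$ functions $f:\mathbb{S}\to\mathbb{R}$ with $|\partial_i^3f(x)|\le K$ for all $i$ and $x$. Function values and mixed derivatives are unrestricted. Thus $\mathcal{F}_0$ consists of the polynomials of degree at most two in each variable, and $\mathcal{F}_0\subset\mathcal{F}_K$.

A \emph{bounded-variance oracle} answers a query $x\in\mathbb{S}$ with a fresh draw from a distribution with mean $f(x)$ and variance at most $\sigma^2$, where $\sigma>0$. For the \emph{Gaussian oracle} this distribution is $\mathcal{N}(f(x),\sigma^2)$. A \emph{model} makes at most $T$ queries and then gives an output. It knows $K$, $r$ and $\sigma$, and each query may depend on a random seed and on all earlier answers.

We write $c$ and $C$ for positive universal constants that may change from line to line, and $|\cdot|$ for the Euclidean norm.

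\subsection{Error Definition and Minimax Sample Size}

The model is given a claimed gradient $g\in\mathbb{R}^d$ at the origin, whose error is
\[
\theta=\nabla f(0)-g .
\]
Subtracting $\langle g,x\rangle$ from $f$ preserves $\mathcal{F}_K$, so we take $g=0$. Let $\|\cdot\|$ be an \emph{absolute} norm, that is, a norm that depends only on the absolute values of the coordinates. Such a norm is nondecreasing in each of these absolute values.

A model \emph{checks} at level $\epsilon>0$ if it accepts with probability at least $2/3$ when $\theta=0$, and rejects with probability at least $2/3$ when $\|\theta\|\ge\epsilon$. A model \emph{measures} at level $\epsilon$ if its output is within $\epsilon$ of $\|\theta\|_1$ with probability at least $2/3$. These guarantees must hold for every $f\in\mathcal{F}_K$ and every bounded-variance oracle. Let $\Tc(\epsilon)$ and $\Tm(\epsilon)$ be the least $T$ for which such models exist.

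The norm enters our results through two numbers. For $p\in\{2,3\}$, let
\begin{equation}\label{wp}
w_p=\sup\big\{\EX\|Z\| \;:\; Z\ge0,\ \ P(Z_i>t)\le t^{-p}\text{ for all $i$ and all $t>0$}\big\}.
\end{equation}
The coordinates of the random vector $Z$ may depend on each other arbitrarily. We have $w_p<\infty$ because $\EX Z_i\le2$.

\subsection{Finite Difference Method}

Let $e_i$ be the $i$-th unit vector. For a step $0<h\le r$, put
\[
\mu_i(h)=\frac{f(he_i)-f(-he_i)}{2h}.
\]
Two queries give a \emph{noisy difference}, which has mean $\mu_i(h)$ and variance at most $\sigma^2/(2h^2)$. By Taylor's theorem, $|\mu_i(h)-\theta_i|\le Kh^2/6$. For a precision $\delta>0$ we use the step $h(\delta)=\min\{r,\sqrt{\delta/K}\}$, which is $r$ if $K=0$. Then
\begin{equation}\label{step}
|\mu_i(h(\delta))-\theta_i|\le\frac\delta6,
\qquad
\kappa(\delta):=\frac{\sigma^2}{h(\delta)^2\delta^2}=
\begin{cases}
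K\sigma^2/\delta^3&\text{if }\delta\le Kr^2,\\
\sigma^2/(r\delta)^2&\text{if }\delta\ge Kr^2.
\end{cases}
\end{equation}
So one partial derivative can be found to precision $\delta$ with $O(1+\kappa(\delta))$ queries. Doing this for every coordinate with $\delta=\epsilon/d$ gives \eqref{fdm}.

\section{Main Results}

We begin with the lower bounds. They allow adaptive queries anywhere in the cube.

\begin{theorem}\label{lower}
For every absolute norm and all $d\ge1$, $K\ge0$ and $r,\sigma,\epsilon>0$,
\[
\Tc(\epsilon)\ge c\left(d+\frac{K\sigma^2w_3^3}{\epsilon^3}+\frac{\sigma^2w_2^2}{r^2\epsilon^2}\right),
\qquad
\Tm(\epsilon)\ge c\left(d+\frac{K\sigma^2d^3}{\epsilon^3}+\frac{\sigma^2d^2\log(2d)}{r^2\epsilon^2}\right).
\]
Both bounds hold even for models that only need to succeed with the Gaussian oracle.
\end{theorem}

The first bound is attained by running a sequential finite difference test on each coordinate, at a precision chosen at random.

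\begin{theorem}\label{check}
For every absolute norm and all $d\ge1$, $K\ge0$ and $r,\sigma,\epsilon>0$,
\[
\Tc(\epsilon)\le C\left(d+\frac{K\sigma^2w_3^3}{\epsilon^3}+\frac{\sigma^2w_2^2}{r^2\epsilon^2}\right).
\]
\end{theorem}

For the $\ell_q$ norm, Appendix~\ref{app} shows that, up to constants depending on $q$,
\begin{equation}\label{lq}
w_p^p\asymp
\begin{cases}
d^{p/q}&\text{if }1\le q<p,\\
d\log(2d)&\text{if }q=p,\\
d&\text{if }p<q\le\infty.
\end{cases}
\end{equation}
Thus the cost of checking has two transitions, at $q=2$ and at $q=3$. For example,
\[
\Tc\asymp d+\frac{K\sigma^2d^3}{\epsilon^3}+\frac{\sigma^2d^2}{r^2\epsilon^2}\ \text{ in }\ell_1,
\qquad
\Tc\asymp d+\frac{K\sigma^2d^{3/2}}{\epsilon^3}+\frac{\sigma^2d\log(2d)}{r^2\epsilon^2}\ \text{ in }\ell_2 .
\]

The second bound of Theorem~\ref{lower} is also tight. The guarantee is purely additive, however large the error of the claimed gradient is.

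\begin{theorem}\label{meas}
For all $d\ge1$, $K\ge0$ and $r,\sigma,\epsilon>0$,
\[
\Tm(\epsilon)\le C\left(d+\frac{K\sigma^2d^3}{\epsilon^3}+\frac{\sigma^2d^2\log(2d)}{r^2\epsilon^2}\right).
\]
\end{theorem}

When $K=0$, the method of Theorem~\ref{meas} uses only unbiased samples of single coordinates of $\theta$. It follows that estimating the $\ell_1$ norm of $d$ unit-variance Gaussian means to within $\epsilon$ takes $\Theta(d+d^2\log(2d)/\epsilon^2)$ adaptively allocated samples. With equal allocation, the rate of \cite{CL} corresponds to $d^3/(\epsilon^2\log d)$ samples.

\section{Proof of Theorem~\ref{lower}: Information-Theoretic Lower Bounds}

We first turn \eqref{wp} into a random error, and hide this error in a smooth function to obtain the term with $K$. For the other terms we work in $\mathcal{F}_0$ and add a large random polynomial with zero gradient. This makes arbitrary queries no more useful, up to a constant, than queries on the axes. We then prove lower bounds for queries on the axes.

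Throughout, the oracle is Gaussian and the model makes exactly $T$ queries. Its \emph{transcript} consists of its seed and everything it observes. For a model that checks, the total variation distance between the transcripts under any mixture with $\theta=0$ and any mixture with $\|\theta\|\ge\epsilon$ is at least $1/3$.

\subsection{Defining a Random Error}

\begin{lemma}\label{prior}
Let $p\in\{2,3\}$ and $\rho_p=(3\epsilon/w_p)^p$. There is a random vector $a\ge0$ with $\|a\|=\epsilon$ and $P(a_i>t)\le\rho_pt^{-p}$ for all $i$ and $t>0$.
\end{lemma}
\begin{proof}
Take $Z$ as in \eqref{wp} with $\EX\|Z\|>2w_p/3$. If $P(\|Z\|\ge s)\le(w_p/(3s))^p$ held for all $s>0$, integration would give $\EX\|Z\|\le2w_p/3$. So the inequality fails for some $s$. Let $a$ have the law of $\epsilon Z/\|Z\|$ given $\|Z\|\ge s$. Then $P(a_i>t)\le P(Z_i>st/\epsilon)\,(3s/w_p)^p\le\rho_pt^{-p}$.
\end{proof}

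\subsection{Hiding the Error in a Smooth Function}

\begin{lemma}\label{smooth}
A model that checks has $T\ge cK\sigma^2w_3^3/\epsilon^3$.
\end{lemma}
\begin{proof}
Assume $K>0$. Draw $a$ from Lemma~\ref{prior} with $p=3$, and obtain $\theta$ by giving its coordinates independent uniform signs. For $l\in\mathbb{Z}$ let $t_l=4^l$ and $h_l=\sqrt{C_0t_l/K}$, where $C_0$ is a large constant. Let $\theta^{(l)}$ keep the coordinates of $\theta$ with $t_{l-1}<|\theta_i|\le t_l$ and set the others to zero. Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define the finite sum
\[
f_\theta(x)=\sum_l t_lh_l\,\sin\left(\frac{\langle\theta^{(l)},x\rangle}{t_lh_l}\right)\chi\left(\frac{|x|^2}{h_l^2}\right).
\]
Then $\nabla f_\theta(0)=\theta$.

Since $|\theta_j^{(l)}|\le t_l$, and $|x_j|\le2h_l$ on the support of term $l$, the derivative $\partial_j^3$ of that term is at most $Ct_l/h_l^2=CK/C_0$ in absolute value. It vanishes unless $\theta_j^{(l)}\ne0$ or $h_l<|x|<2h_l$. Each of these conditions holds for at most one $l$, because $h_{l+1}=2h_l$. Hence $f_\theta\in\mathcal{F}_K$ if $C_0$ is large enough.

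Given $a$, the terms of $f_\theta(x)$ are independent and centered. Also $\EX(\theta_i^{(l)})^2\le t_l^2\rho_3t_{l-1}^{-3}=64\rho_3/t_l$. Using $|\sin y|\le|y|$ and the independence of the signs, we get for every $x\neq0$
\[
\EX f_\theta(x)^2\le\sum_{l:\,h_l\ge|x|/2}\ \sum_ix_i^2\,\EX(\theta_i^{(l)})^2
\le\frac{64C_0\rho_3}{K}\sum_{l:\,h_l\ge|x|/2}\frac{|x|^2}{h_l^2}\le\frac{C\rho_3}{K},
\]
and $f_\theta(0)=0$. Let $P_f$ be the law of the transcript under $f$. For each $\theta$, Pinsker's inequality and the chain rule give
\[
\frac29\le KL(P_0\|P_{f_\theta})=\frac1{2\sigma^2}\EX_{P_0}\sum_{t=1}^Tf_\theta(x_t)^2 .
\]
The law $P_0$ does not depend on $\theta$. Averaging over $\theta$ gives $2/9\le CT\rho_3/(K\sigma^2)$.
\end{proof}

\subsection{Adding a Random Polynomial}

Let $U=\{u\in\mathcal{F}_0:\nabla u(0)=0\}$. Fix a basis of this finite-dimensional space, and let $|u|$ be the Euclidean norm of the coefficients of $u$. Draw these coefficients independently from $\mathcal{N}(0,\lambda^2)$, and run the model on
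\begin{equation}\label{nuis}
f(x)=\langle\theta,x\rangle+u(x).
\end{equation}
This function belongs to $\mathcal{F}_0$ and has gradient $\theta$.

\begin{lemma}\label{linear}
Under \eqref{nuis}, the answers can be transformed sequentially and invertibly into variables $y_t$ whose law given the past is $\mathcal{N}(\langle v_t,\theta\rangle,1)$. Here $v_t$ depends only on the queries $x_1,\dots,x_t$. The matrices $J_t=\sum_{s\le t}v_sv_s^\top$ satisfy, for all $z\in\mathbb{R}^d$,
\begin{equation}\label{ridge}
z^\top J_tz=\min_{u\in U}\Big\{\frac1{\sigma^2}\sum_{s\le t}\big(\langle z,x_s\rangle+u(x_s)\big)^2+\frac{|u|^2}{\lambda^2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed queries, the first $t$ answers have law $\mathcal{N}(X\theta,\Sigma)$ with $\Sigma=\sigma^2I+\lambda^2\Phi\Phi^\top$. The rows of $X$ are the queries, and the rows of $\Phi$ are the values of the basis at the queries. Multiplying the answers by the inverse of the lower triangular Cholesky factor of $\Sigma$ gives $y_1,\dots,y_t$, and $J_t=X^\top\Sigma^{-1}X$. Minimizing the quadratic function in \eqref{ridge} gives $(Xz)^\top\Sigma^{-1}Xz$. Adaptive queries are functions of the seed and the earlier answers, so they do not change the conditional laws.
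\end{proof}

\begin{lemma}\label{dim}
A model that checks has $T\ge d/3$.
\end{lemma}
\begin{proof}
Fix $\gamma>0$ and any queries $x_1,\dots,x_T$. Start with the polynomial $Q=1$ and the set $I=\emptyset$. While there are $t$ and $j\notin I$ with $|x_{t,j}Q(x_t)|>\gamma$, multiply $Q$ by $1-\langle e_j,x\rangle/x_{t,j}$ and add $j$ to $I$. After this step $Q(x_t)=0$, so each query is used at most once and $|I|\le T$. The new factor is bounded on $\mathbb{S}$ by $1+r\sup_{\mathbb{S}}|Q|/\gamma$. Hence the final $Q$ is bounded in terms of $\gamma$, $r$ and $T$ only.

For $i\notin I$, the function $\langle e_i,x\rangle Q(x)$ is in $\mathcal{F}_0$, has gradient $e_i$, and has absolute value at most $\gamma$ at every query. By \eqref{ridge}, we can therefore choose $\lambda$, independently of the queries, so that $(J_T)_{ii}\le\gamma':=2T\gamma^2/\sigma^2$ for all but at most $T$ indices $i$.

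Choose $M>0$ with $\|Me_i\|\ge\epsilon$ for all $i$. The likelihood ratio of $\theta=Me_i$ to $\theta=0$ is $\exp(MW_i-M^2(J_T)_{ii}/2)$, where $W_i=\sum_tv_{t,i}y_t$. On the event $(J_T)_{ii}\le\gamma'$, the sum $W_i$ equals its restriction to the times with $(J_t)_{ii}\le\gamma'$. Under $\theta=0$ this restricted sum has second moment at most $\gamma'$. Since $(1-e^y)_+\le|y|$, the total variation distance is at most
\[
P_{\theta=0}\big((J_T)_{ii}>\gamma'\big)+M\sqrt{\gamma'}+M^2\gamma'/2 .
\]
Averaging over $i$ and letting $\gamma\to0$ gives $1/3\le T/d$.
\end{proof}

\subsection{Reducing to Queries on the Axes}

Queries on the axes produce diagonal information matrices. We therefore dominate $J_t$ by a diagonal matrix. Because the model is adaptive, this must be done without knowing its later queries.

\begin{lemma}\label{online}
Let $0\prec A_1\preceq\dots\preceq A_T$ satisfy $\xi^\top A_T\xi\le H$ for all $\xi\in\{-1,1\}^d$. There are diagonal matrices $0=D_0\preceq D_1\preceq\dots\preceq D_T$ such that $D_t$ depends only on $A_1,\dots,A_t$, $D_t\succeq A_t$, and $\tr D_T\le\pi H$.
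\end{lemma}
\begin{proof}
Let $V_0=0$. Given $V_{t-1}$, let $X_t$ maximize
\[
2\sum_i\sqrt{(V_{t-1}+X)_{ii}}-\tr(A_t^{-1}X)\qquad\text{over }X\succeq0 .
\]
The objective is continuous and concave, and tends to $-\infty$ as $X$ grows. We take the maximizer of least Frobenius norm. Put $V_t=V_{t-1}+X_t$ and $(D_t)_{ii}=\sqrt{(V_t)_{ii}}$. These entries are nondecreasing in $t$. They are positive, since the square root has infinite slope at zero.

The derivative of the objective at $X_t$ in a direction $zz^\top$ is $z^\top D_t^{-1}z-z^\top A_t^{-1}z$, and it cannot be positive. Hence $D_t\succeq A_t$. Comparing $X_t$ with $X=0$ gives $\tr(A_t^{-1}X_t)\le2(\tr D_t-\tr D_{t-1})$. Since $A_T^{-1}\preceq A_t^{-1}$, summing over $t$ gives $\tr(A_T^{-1}V_T)\le2\tr D_T$.

By Cauchy--Schwarz, $\|z\|_1=\max_\xi\langle\xi,z\rangle\le(Hz^\top A_T^{-1}z)^{1/2}$ for all $z$. For $G\sim\mathcal{N}(0,V_T)$ we obtain
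\[
\sqrt{2/\pi}\,\tr D_T=\EX\|G\|_1\le\sqrt{H\tr(A_T^{-1}V_T)}\le\sqrt{2H\tr D_T}.\qedhere
\]
\end{proof}

We define the \emph{axis experiment with budget $n$} as follows. There are independent Brownian motions $B_1,\dots,B_d$ with unit variance and drifts $\theta_1,\dots,\theta_d$, each with its own clock. In each of a fixed finite number of rounds, the model advances the clocks by amounts that depend on its seed and its past observations. It then sees the paths up to the new clock values. The final values $\tau_i$ must satisfy $\sum_i\tau_i\le n$.

\begin{lemma}\label{simulate}
For every model with $T$ queries, there are $\lambda>0$ and a model for the axis experiment with budget $n=4Tr^2/\sigma^2$ with the following property. For every $\theta$, the output of the second model has the same law as the output of the first model under \eqref{nuis}.
\end{lemma}
\begin{proof}
For $\xi\in\{-1,1\}^d$, with ${\rm i}$ the imaginary unit, consider
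\[
F_\xi(x)=r\,{\rm Im}\prod_{j=1}^d\Big(1+{\rm i}\,\xi_j\frac{x_j}r-\frac{x_j^2}{r^2}\Big).
\]
This function is in $\mathcal{F}_0$ and has gradient $\xi$. It is bounded by $r$ on $\mathbb{S}$, since $|1+{\rm i}s-s^2|^2=1-s^2+s^4\le1$ for $|s|\le1$. By \eqref{ridge}, we can choose $\lambda$ large and $\iota>0$ small so that the matrices $A_t=J_t+\iota I$ satisfy $\xi^\top A_T\xi\le n/\pi$ for all $\xi$ and all queries. Let $D_t$ be given by Lemma~\ref{online}, so that $\tr D_T\le n$.

We generate the variables $y_t$ of Lemma~\ref{linear} one at a time. We also keep a vector $Y_t$, starting from $Y_0=0$. Given $y_1,\dots,y_t$ and the seed of the simulated model, its law will be $\mathcal{N}((D_t-J_t)\theta,D_t-J_t)$.

At step $t$ the simulated model chooses $x_t$, which determines $v_t$ and $D_t$. Advance clock $i$ to $(D_t)_{ii}$, and add the increments of the paths to $Y_{t-1}$. The result $Y$ has conditional law $\mathcal{N}(A\theta,A)$, where $A=D_t-J_{t-1}\succ v_tv_t^\top$. With a fresh standard normal variable $\zeta$, set
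\[
y_t=v_t^\top A^{-1}Y+\big(1-v_t^\top A^{-1}v_t\big)^{1/2}\zeta,\qquad Y_t=Y-v_ty_t .
\]
Conditionally on the simulated past, $y_t\sim\mathcal{N}(\langle v_t,\theta\rangle,1)$ and its covariance with $Y$ is $v_t$. Hence $Y_t$ is conditionally independent of $y_t$, with mean $(A-v_tv_t^\top)\theta$ and covariance $A-v_tv_t^\top=D_t-J_t$. This completes the induction.
\end{proof}

For $f\in\mathcal{F}_0$, a noisy difference with step $r$ gives an increment of $B_i$ over time $2r^2/\sigma^2$, and Brownian bridges fill in the path. So the second model can be run with at most $4T+2d$ queries, all at the points $\pm re_i$. It inherits every guarantee about the gradient that the first model has on $\mathcal{F}_0$ with the Gaussian oracle.

We use two standard facts about the axis experiment. First, $\tau_i$ is a bounded stopping time for $B_i$ once the seed and the other paths are revealed at time zero. Second, by the Cameron--Martin formula applied in each round, the likelihood ratio of $\theta$ to $0$ is $\prod_i\exp(\theta_iB_i(\tau_i)-\theta_i^2\tau_i/2)$. Averaging one factor over $\theta_i=\pm t$ gives $\Lambda_t(\tau_i,B_i(\tau_i))$, where
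\[
\Lambda_t(s,y)=\cosh(ty)\,e^{-t^2s/2}.
\]

\subsection{Lower Bounding the Budget for Checking}

\begin{lemma}\label{axischeck}
A model that checks in the axis experiment has $n\ge cw_2^2/\epsilon^2$.
\end{lemma}
\begin{proof}
Write $\EX_0$ for expectation under $\theta=0$, and let $N_i=\sup_{s\le\tau_i}B_i(s)^2$. Doob's inequality gives $\sum_i\EX_0N_i\le4n$. Fix $a\ge0$ with $\|a\|=\epsilon$, and put
\[
\beta(a)=\sum_i\EX_0\min\{1,a_i^4N_i^2\}.
\]
Giving $a$ independent uniform signs produces the likelihood ratio $\Lambda=\prod_i\Lambda_{a_i}(\tau_i,B_i(\tau_i))$. Let $\tau_i'$ be the minimum of $\tau_i$ and the first time at which $a_i|B_i|=1$. Define $\Lambda'$ as $\Lambda$, with $\tau_i'$ in place of $\tau_i$. Under $\theta=0$, the probability that $\Lambda\ne\Lambda'$ is at most $\beta(a)$.

Each factor of $\Lambda'$ is a stopped martingale, and within a round the paths have conditionally independent increments. Hence $\EX_0\Lambda'=1$. The inequality $\log\cosh y\ge y^2/2-y^4/12$ and Wald's identity $\EX_0B_i(\tau_i')^2=\EX_0\tau_i'$ give
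\[
\EX_0[-\log\Lambda']\le\frac1{12}\sum_i\EX_0\,a_i^4B_i(\tau_i')^4\le\frac{\beta(a)}{12}.
\]
By Pinsker's inequality, $1/3\le\EX_0(1-\Lambda)_+\le\beta(a)+\sqrt{\beta(a)/24}$. Therefore $\beta(a)\ge1/5$.

Now draw $a$ from Lemma~\ref{prior} with $p=2$. For each fixed $N>0$,
\[
\EX\min\{1,a_i^4N^2\}=\int_0^1P\big(a_i>s^{1/4}N^{-1/2}\big)\,ds\le2\rho_2N .
\]
Thus $1/5\le\EX\beta(a)\le8\rho_2n$.
\end{proof}

\subsection{Lower Bounding the Budget for Measuring}

We need an inequality for stopped Brownian motion, in the spirit of the self-normalized bounds of \cite{PKL}. Let $k(z)=(1+z^2)^{-3/2}+(1+z^2)^{-2}$. Define $\Psi(0,0)=0$ and, for $s>0$,
\[
\Psi(s,y)=s\,e^{z^2/2}k(z),\qquad z=y/\sqrt s .
\]

\begin{lemma}\label{stop}
For a standard Brownian motion $B$ and a bounded stopping time $\tau$, we have $\EX\Psi(\tau,B(\tau))\le C\EX\tau$.
\end{lemma}
\begin{proof}
Differentiation gives $(\partial_s+\frac12\partial_y^2)\Psi=\frac12e^{z^2/2}(3k+zk'+k'')$. As $|z|\to\infty$, we have $3k+zk'+k''=-z^{-4}+O(|z|^{-5})$, which is eventually negative. So $(\partial_s+\frac12\partial_y^2)\Psi\le C$. Since $\Psi\ge0$, It\^o's formula, localization and Fatou's lemma give, for $s_0>0$,
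\[
\EX\Psi(\tau\vee s_0,B(\tau\vee s_0))\le\EX\Psi(s_0,B(s_0))+C\EX\tau=\frac{s_0}{\sqrt{2\pi}}\int_{\mathbb{R}}k(z)\,dz+C\EX\tau .
\]
Let $s_0\to0$ and apply Fatou's lemma again.
\end{proof}

\begin{lemma}\label{axismeas}
If $L:=\log(\sqrt d/80)\ge2$, then a model that measures in the axis experiment has $n\ge cLd^2/\epsilon^2$.
\end{lemma}
\begin{proof}
Let $a=8\epsilon/d$ and $b=\epsilon/(10\sqrt d)$, so that $L=\log(b/a)$. We define two symmetric laws $\nu_0$ and $\nu_1$ for one coordinate of $\theta$. On $[a,b]$, its absolute value has density $1/(2Lt)$ under $\nu_0$ and $(1+a/t)/(2Lt)$ under $\nu_1$. The remaining mass is at zero. It equals $1/2$ under $\nu_0$ and is at least $1/4$ under $\nu_1$. Let $Q_j$ be the law of the transcript when the coordinates are drawn independently from $\nu_j$.

The two means of $\|\theta\|_1$ differ by $da/2=4\epsilon$, and both variances are at most $db^2=\epsilon^2/100$. By Chebyshev's inequality, the output is at distance less than $2\epsilon$ from the respective mean with probability at least $0.65$. So $Q_0$ and $Q_1$ are at total variation distance at least $0.3$, and $KL(Q_1\|Q_0)\ge c$.

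Let $G_j(s,y)$ be the likelihood ratio of one path under $\nu_j$ against zero drift. Then
\[
G_0=\frac12+\frac1{2L}\int_a^b\frac{\Lambda_t}{t}\,dt,
\qquad
G_1-G_0=\frac a{2L}\int_a^b\frac{\Lambda_t-1}{t^2}\,dt .
\]
We claim that
\begin{equation}\label{pointwise}
\frac{(G_1-G_0)^2}{G_0}\le\frac{Ca^2}L\,\Psi .
\end{equation}
At $(0,0)$ both sides vanish. For $s>0$, put $x=t\sqrt s$ and $z=y/\sqrt s$, so that $\Lambda_t=\cosh(xz)e^{-x^2/2}$. If $x\le1$, then $|\Lambda_t-1|\le x^2\cosh z$. Splitting the integral at $t=s^{-1/2}$ gives
\[
\Big|\int_a^b\frac{\Lambda_t-1}{t^2}\,dt\Big|\le2\sqrt s\cosh z+I,
\qquad I=\int_{[a,b]\cap(s^{-1/2},\infty)}\frac{\Lambda_t}{t^2}\,dt .
\]
By Cauchy--Schwarz,
\[
I^2\le2LG_0\int_{s^{-1/2}}^\infty\frac{\Lambda_t}{t^3}\,dt
\le2LG_0\,s\,e^{z^2/2}\int_1^\infty\frac{e^{-(x-|z|)^2/2}}{x^3}\,dx\le CLG_0\Psi .
\]
The last step follows by treating $x\le|z|/2$ and $x>|z|/2$ separately. Since $s\cosh^2z\le C\Psi$ and $G_0\ge1/2$, this proves \eqref{pointwise}.

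The ratio $dQ_1/dQ_0$ is the product over $i$ of $G_1/G_0$ evaluated at $(\tau_i,B_i(\tau_i))$. Let $\EX^{(i)}$ denote expectation when $\theta_i=0$ and the other coordinates are drawn from $\nu_1$. Under it, $G_0$ and $G_1$ at $(\tau_i,B_i(\tau_i))$ both have mean one. From $\log y\le y-1$, inequality \eqref{pointwise} and Lemma~\ref{stop},
\[
KL(Q_1\|Q_0)=\sum_i\EX^{(i)}\Big[G_1\log\frac{G_1}{G_0}\Big]
\le\sum_i\EX^{(i)}\frac{(G_1-G_0)^2}{G_0}\le\frac{Ca^2}L\sum_i\EX^{(i)}\tau_i .
\]
Finally, $\EX^{(i)}\tau_i\le4\EX_{Q_1}\tau_i$ because $\nu_1(\{0\})\ge1/4$. Hence $c\le Ca^2n/L$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{lower}}

Lemmas~\ref{dim} and~\ref{smooth} give the first two terms of the bound on $\Tc$. Lemmas~\ref{simulate} and~\ref{axischeck} give the third. The largest of the three terms is at least a third of their sum.

A model that measures at level $\epsilon$ also checks at level $3\epsilon$ in the $\ell_1$ norm, by accepting when its output is at most $\epsilon$. For this norm $w_p\ge d$, as $Z=(1,\dots,1)$ shows. This gives the bound on $\Tm$ without the logarithm, which suffices for $d<(80e^2)^2$. For larger $d$, Lemmas~\ref{simulate} and~\ref{axismeas} supply the logarithm. \qed

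\section{Proof of Theorem~\ref{check}: Rate of Checking for a Bounded-Variance Oracle}

We first build a test for one coordinate. Its false alarm probability can be made arbitrarily small without increasing its expected cost on a correct coordinate. We then choose the precisions by linear programming.

\subsection{Defining a Sequential Test}

The procedure ${\rm Sign}(i,\delta,R)$ takes a coordinate $i$, a precision $\delta$ and an integer $R\ge1$. Let $\mu=\mu_i(h(\delta))$ and $n_j=\lceil2^{j+6}\kappa(\delta)\rceil$ for $j=1,\dots,R$. Start at the largest $j$ with $n_j=1$, or at $j=1$ if there is none. At stage $j$, let $X_j$ be the median of three averages, each of $n_j$ fresh noisy differences with step $h(\delta)$. If $|X_j|\le\delta/2$, return $0$. Otherwise, if $j=R$ or $|X_j|\ge2^R\delta$, return $\sgn X_j$. Otherwise go to stage $j+1$.

\begin{lemma}\label{sign}
The output $S$ of ${\rm Sign}(i,\delta,R)$ has the following properties.
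\begin{enumerate}
\item[(a)] If $|\mu|\le\delta/4$, then $P(S\ne0)\le4^{-R}$.
\item[(b)] If $|\mu|\ge3\delta/4$, then $P(S\ne\sgn\mu)\le(\delta/\mu)^4/100$.
\item[(c)] The number of queries is at most $C(1+2^R\kappa(\delta))$. Its expectation is at most $C(1+\kappa(\delta))$ if $|\mu|\le\delta/4$ or $|\mu|\ge2^{R+1}\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each average at stage $j$ has variance at most $2^{-j-7}\delta^2$. The median deviates from $\mu$ by $x$ only if two of the averages do. By Chebyshev's inequality,
\[
P(|X_j-\mu|\ge x)\le3\big(2^{-j-7}\delta^2/x^2\big)^2\le4^{-j}\big(\delta/(8x)\big)^4 .
\]
In (a), a nonzero output requires a deviation of $\delta/4$ at stage $R$, or of $2^{R-1}\delta$ at some stage. In (b), a wrong output requires a deviation of $|\mu|/3$ at some stage. Union bounds give both claims.

For (c), every stage after the starting one has $n_j\le2^{j+7}\kappa(\delta)$, which gives the first bound. The starting stage has $n_j\le1+128\kappa(\delta)$, and $n_{j+1}\le2n_j$. In the two stated cases, each stage continues with probability at most $1/4$. This gives the second bound.
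\end{proof}

\subsection{Choosing the Precisions}

Say that a pair $(i,t)$ with $t>0$ \emph{hits} $\theta$ if $t\le|\theta_i|$.

\begin{lemma}\label{lp}
For $p\in\{2,3\}$ and $\epsilon>0$, there are weights $y_{i,t}\ge0$ on finitely many pairs such that $\sum y_{i,t}t^{-p}\le(2w_p/\epsilon)^p$, and the pairs that hit any $\theta$ with $\|\theta\|\ge\epsilon$ have total weight at least one.
\end{lemma}
\begin{proof}
Round the nonnegative vectors of norm $\epsilon$ down to a sufficiently fine grid. This gives a finite set $\mathcal{A}$ of nonnegative vectors of norm at least $\epsilon/2$. Whenever $\|\theta\|\ge\epsilon$, some $a\in\mathcal{A}$ has $a_i\le|\theta_i|$ for all $i$. So it suffices to hit the vectors in $\mathcal{A}$.

Consider the pairs $(i,a_i)$ with $a\in\mathcal{A}$ and $a_i>0$. Let $\Gamma$ be the minimum of $\sum y_{i,t}t^{-p}$ over weights on these pairs such that each $a\in\mathcal{A}$ is hit with total weight at least one. By linear programming duality, there are $z_a\ge0$ with $\sum_az_a=\Gamma$ and $\sum_{a:\,a_i\ge t}z_a\le t^{-p}$ for every such pair $(i,t)$. Let $Z$ equal $\Gamma^{1/p}a$ with probability $z_a/\Gamma$. Then $Z$ satisfies the tail conditions in \eqref{wp}, so $w_p\ge\Gamma^{1/p}\epsilon/2$.
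\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{check}}

Let $t_0=Kr^2$. Apply Lemma~\ref{lp} at level $\epsilon/2$, once for each $p$. For $p=3$, discard the pairs with $t>t_0$. For $p=2$, replace each $t$ by $\max\{t,t_0\}$. Merge the two lists. By \eqref{step},
\begin{equation}\label{cost}
\sum y_{i,t}\,\kappa(t)\le K\sigma^2\Big(\frac{4w_3}\epsilon\Big)^3+\frac{\sigma^2}{r^2}\Big(\frac{4w_2}\epsilon\Big)^2 .
\end{equation}
Suppose $\|\theta\|\ge\epsilon$. Split $\theta$ into its coordinates with $|\theta_i|\le t_0$ and those with $|\theta_i|>t_0$. One part has norm at least $\epsilon/2$. No pair that hits the first part was discarded, and a pair that hit the second part still hits it after the replacement. So the merged list hits $\theta$ with total weight at least one.

The model selects each pair independently with probability $\min\{1,3y_{i,t}\}$. For each coordinate $i$ with a selected pair, it runs ${\rm Sign}(i,t,R)$ with the smallest selected $t$, where $4^R\ge10d$. It rejects if some output is nonzero.

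If $\|\theta\|\ge\epsilon$, a hitting pair is selected with probability at least $1-e^{-3}$. The run on that coordinate has $|\mu|\ge5t/6$ by \eqref{step}. By Lemma~\ref{sign}(b), the model rejects with probability greater than $0.9$.

If $\theta=0$, every run has $|\mu|\le t/6$. By Lemma~\ref{sign}(a), the model rejects with probability at most $0.1$. There are at most $d$ runs, so by Lemma~\ref{sign}(c) the expected number of queries is at most $\bar T=C(d+\sum y_{i,t}\kappa(t))$. We let the model stop and reject if it would exceed $10\bar T$ queries. This adds at most $0.1$ to the false rejection probability, and it can only help when $\|\theta\|\ge\epsilon$. Inequality \eqref{cost} completes the proof. \qed

\section{Proof of Theorem~\ref{meas}: Rate of Measuring for a Bounded-Variance Oracle}

We approximate $|\theta_i|$ by a telescoping sum over precisions, and we evaluate the accurate terms on only a few coordinates. Among the precisions that use the step $r$, a coordinate contributes substantial variance only at those close to its own size. This is what saves one logarithm.

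\subsection{Defining the Estimator}

Fix $\eta>0$. Let $L=\lceil\log_4d\rceil$ and $\delta_l=2^l\eta$. Let $m$ be the least $l\ge0$ with $\delta_l\ge Kr^2$, so that the step is $r$ at all levels $l\ge m$. Let $R$ be the least positive integer with $4^R\ge L+1$. Put $R_l=1$ for $l\le m$ and $R_l=R$ for $l>m$.

Fix a coordinate $i$. Let $S_l$ denote an output of ${\rm Sign}(i,\delta_l,R_l)$. Let $W_l$ denote an average of $\lceil\kappa(\delta_l)\rceil$ noisy differences with step $h(\delta_l)$, so that its variance is at most $\delta_l^2$. Each occurrence of these symbols below uses fresh queries. With $b_l=\min\{l+1,L-l+1\}^2$, define
\[
\begin{array}{lll}
\Delta_{il}=S_lW_l-S_{l+1}W_{l+1},\quad&p_l=4^{l-L}b_l,\quad&\text{if }0\le l<\min\{m,L\},\\[2pt]
\Delta_{il}=(S_l-S_{l+1})W_l,&p_l=4^{l-L},&\text{if }m\le l<L,\\[2pt]
\Delta_{iL}=S_LW_L,&p_L=1.&
\end{array}
\]
We have $p_l\le1$ and $\sum_lp_l\le C$. The model selects each pair $(i,l)$ independently with probability $p_l$. It outputs the sum $\widehat E$ of $\Delta_{il}/p_l$ over the selected pairs.

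\subsection{Upper Bounding the Bias and the Variance}

Let $\mu=\mu_i(h(\delta_l))$. Then $\mu^2\EX(S_l-\sgn\mu)^2\le4\delta_l^2$. This is immediate if $|\mu|\le\delta_l$, and follows from Lemma~\ref{sign}(b) otherwise. Together with \eqref{step}, it gives
\begin{equation}\label{level}
\EX(S_lW_l-|\theta_i|)^2\le C\delta_l^2 .
\end{equation}
For $l\ge m$, the variables $W_l$ and $W_{l+1}$ have the same mean. So the means of the $\Delta_{il}$ telescope to $\EX[S_0W_0]$. By \eqref{level}, the bias of $\widehat E$ is at most $Cd\eta$.

The contributions of different pairs are independent. By \eqref{level}, the pair $(i,L)$ contributes variance at most $C4^L\eta^2$. A pair with $l<L$ contributes at most $\EX\Delta_{il}^2/p_l$. For $l<\min\{m,L\}$ this is at most $C4^L\eta^2/b_l$ by \eqref{level}, and $\sum_l1/b_l\le C$. For $m\le l<L$, with $\mu=\mu_i(r)$, it is at most $4^L\eta^2q_l$, where
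\[
q_l=\EX(S_l-S_{l+1})^2\cdot\big(1+\mu^2/\delta_l^2\big).
\]
If $|\mu|\ge2\delta_l$, then Lemma~\ref{sign}(b) gives $q_l\le C(\delta_l/\mu)^2$, and these terms have a bounded sum. If $|\mu|\le\delta_l/4$ and $l>m$, then Lemma~\ref{sign}(a) gives $q_l\le C/(L+1)$. At most four levels remain, and each has $q_l\le20$. Thus $\sum_lq_l\le C$.

Since $4^L\le4d$, each coordinate contributes variance at most $Cd\eta^2$. Therefore
\begin{equation}\label{mse}
\EX\big(\widehat E-\|\theta\|_1\big)^2\le Cd^2\eta^2 .
\end{equation}

\subsection{Concluding the Proof of Theorem~\ref{meas}}

We bound the expected number of queries with Lemma~\ref{sign}(c). The additive constants in the costs contribute at most $Cd\sum_lp_l\le Cd$. At levels $l<m$ all tests have one stage, so these levels contribute at most
\[
C\sum_{l<m,\ l\le L}d\,p_l\,\kappa(\delta_l)\le\frac{CK\sigma^2}{\eta^3}\sum_{l\ge0}(l+1)^22^{-l}\le\frac{CK\sigma^2}{\eta^3}.
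\]
At levels $m\le l\le L$ we have $p_l\kappa(\delta_l)\le\sigma^2/(dr^2\eta^2)$. For coordinate $i$, the extra factor $2^R$ occurs only if $\delta_l/4<|\mu_i(r)|<2^{R+2}\delta_l$, which holds for at most $R+4$ levels. Since $2^R\le2\sqrt{L+1}$, the levels $l\ge m$ contribute at most
\[
\frac{C\sigma^2}{r^2\eta^2}\big(L+1+(R+4)2^R\big)\le\frac{C\sigma^2\log(2d)}{r^2\eta^2}.
\]
Take $\eta=c\epsilon/d$ with $c$ small. By \eqref{mse}, the output is within $\epsilon$ of $\|\theta\|_1$ with probability at least $0.9$. Stopping the model at ten times the bound on its expected cost lowers this probability by at most $0.1$. \qed

\section{Concluding Remarks}

Several questions remain open. Our lower bounds use random signs, and we do not know the cost of checking in norms that are not absolute. We have determined the cost of measuring only for the $\ell_1$ norm, and both costs only at constant confidence. Finally, the lower bounds for $K=0$ use polynomials with large values and large mixed derivatives. Under a prior bound on either, queries away from the axes might remove the logarithms.

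\appendix

\section{Details about the $\ell_q$ norms in equation \eqref{lq}}\label{app}

For the lower bound, let $Z$ be a uniformly random permutation of $((d/s)^{1/p})_{s=1}^d$. Then $P(Z_i>t)\le t^{-p}$. Moreover, $\|Z\|_q\ge\max\{d^{1/q},d^{1/p}\}$ and $\|Z\|_p^p=d\sum_{s\le d}1/s$.

For the upper bound, let $Z$ be any vector as in \eqref{wp}, and put $M=d^{1/p}$. Write $Z=\min\{Z,M\}+(Z-M)_+$ coordinatewise. The second part satisfies
\[
\EX\|(Z-M)_+\|_q\le\EX\|(Z-M)_+\|_1\le d\int_M^\infty t^{-p}\,dt\le M .
\]
The first part has $\ell_\infty$ norm at most $M$. For $q<\infty$, Jensen's inequality gives
\[
\EX\|\min\{Z,M\}\|_q\le\Big(d+dq\int_1^Mt^{q-1-p}\,dt\Big)^{1/q}.
\]
The right side has order $d^{1/q}$ if $q<p$, order $(d\log(2d))^{1/p}$ if $q=p$, and order $d^{1/p}$ if $q>p$.

\end{document}
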